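# Networks of Linear and Geometric Mixtures – Polylogarithmic Redundancy from Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context mixing compressors such as PAQ feed the predictions of several models into a network of mixers. Each mixer adapts its own weights by Online Gradient Descent with a fixed step size. The known guarantees for such a mixer, alone or inside a network, allow a redundancy of order $\sqrt n$ on $n$ symbols. We show that suitable wiring reduces this to a power of $\log n$, with no change to the learning rule. Our networks have size polylogarithmic in $n$ and compete with the best geometric or linear mixture on every input sequence. The bounds do not depend on the alphabet size, and periodic resets extend them to piecewise constant weights. Both kinds of mixer are needed. On a class of inputs where our network has redundancy $O(\log^3 n)$, every network of geometric mixers has redundancy $\Omega(\sqrt{n\log n})$ and every network of linear mixers has redundancy $\Omega(n)$.

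## 1 Introduction

**Background.** A context mixing compressor runs $m$ models side by side, merges their predictions into one distribution, and hands it to an arithmetic coder. The two basic ways of merging are the linear mixture and the geometric mixture, which generalizes the mixer of PAQ7 [11]. PAQ8 connects many mixers into a network [10]. It uses no backpropagation. Every mixer predicts the next symbol itself and runs Online Gradient Descent (OGD) on its own code length. We ask whether such a network can learn substantially faster than its parts.

**Previous Work.** Mattern [12] analyzed a single mixer with a fixed step size, building on Zinkevich [19]. Suppose that all model probabilities are at least $2^{-B}$ and that the competitor may change its weights between $s$ segments. His redundancy bounds are then $O(smB^2\sqrt n)$ for geometric mixtures and $O(sm4^BB^{-1}\sqrt n)$ for linear mixtures. He contrasted them with the $O(s\log n)$ bound of Bayesian switching between single models [15], and asked whether properties that distinguish the two mixtures lead to stronger bounds.

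Veness et al. [14] studied networks of geometric mixers with context-selected weights. They prove a capacity theorem, and their redundancy bound for each OGD mixer is again of order $\sqrt n$. They also observe that, without context selection, such a network represents no more than one mixer does.

Logarithmic redundancy is known for other kinds of algorithm. Some integrate over all weight vectors [3, 4, 6]. Others maintain and invert a curvature matrix [1, 7, 9]. For geometric mixtures, methods that fix their weights before seeing the model distributions achieve it only with a factor exponential in $B$ [8].

Cascades of independently adapting filters have been used in linear prediction [13]. For batch least squares, layers that successively whiten the data act as a second-order method [17, 18]. In contrast, a causal stack that leaves the features unchanged tends to OGD with a non-decaying step size [5]. We know of no polylogarithmic code length bound for networks of OGD mixers.

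**Our Contribution.** We construct networks of OGD mixers whose redundancy on every sequence is

- $O(m^{3/2}(B+\log n)\log^2 n)$ with respect to the best geometric mixture with bounded weights, and
- $O(m^4\log^7(mn))$ with respect to the best linear mixture, with no lower bound on the model probabilities.

Competing with $s$ segments costs a further factor $s\log^2 n$. The exponents are larger than those of the Bayesian and Newton-type methods above. What is new is that local gradient steps of fixed size suffice.

Section 3 introduces the building block, a cascade of layers with doubling step sizes, and derives bounds for a class of mixtures that we call *reachable*. Section 4 shows that geometric and linear mixtures are reachable. It also shows that neither type of mixer can achieve the first bound on its own. Thus the two mixtures do have complementary properties, and combining them gives an exponential improvement in the dependence on $n$.

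Several ideas have precedents. Shrinking the features layer by layer is related to [17, 18]. Our final correction plays the role of the input-dependent regularizers in [1, 9]. Chaining cascades is a form of online boosting [2], the treatment of segments follows [16], and the first lower bound is in the spirit of [8].

## 2 Preliminaries

**Notation.** Let $\mathcal X=\{1,\dots,N\}$. Let $\mathcal P_+$ be the set of positive distributions on $\mathcal X$, and for $B\ge1$ let $\mathcal P_B$ contain those with all probabilities at least $2^{-B}$. We measure code lengths in nats, so $\ell(x,p):=-\ln p(x)$.

For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the 1-norm. For matrices, $|\cdot|_{\rm op}$ and $|\cdot|_F$ are the operator and Frobenius norms. We write $\mathbf e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $\mathcal S$ for the unit simplex.

For a scalar or vector valued function $u$ on $\mathcal X$, let $E_pu$ be its mean under $p$, and let
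$$\operatorname{Var}_p u:=E_p|u-E_pu|^2,\qquad \|u\|:=\max_{x,y}|u(x)-u(y)|.$$
We call $\|u\|$ the *oscillation* of $u$. For scalar $u$, the distribution proportional to $p\,e^u$ is denoted $p\oplus u$. Finally, $D(p\,\|\,q)$ is the Kullback–Leibler divergence and $h(p,q):=|\sqrt p-\sqrt q|$ is the Hellinger metric.

**The Setting.** Fix a horizon $n\ge2$. In step $t$ the coder receives a list $\mathbf P_t=(p_1,\dots,p_m)$ of $m\ge2$ distributions from $\mathcal P_+$. It chooses a distribution $f_t$ and spends $\ell(x_t,f_t)$ on the symbol $x_t$. The symbols and the lists are arbitrary. We usually omit the index $t$ from distributions and write $\ell(f):=\sum_t\ell(x_t,f_t)$.

**Definition 2.1.** For a list $\mathbf Q=(q_1,\dots,q_M)$ and $\mathbf w\in\mathbb R^M$ let
$$\operatorname{lin}(\mathbf w,\mathbf Q):=\sum_i w_iq_i,\qquad \operatorname{geo}(\mathbf w,\mathbf Q):=\frac{\prod_iq_i^{w_i}}{\sum_y\prod_iq_i(y)^{w_i}}.$$

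**Definition 2.2.** A *mixer* has a type $\operatorname{mix}\in\{\operatorname{lin},\operatorname{geo}\}$, a closed convex weight space, an initial weight vector and a fixed step size $\alpha\ge0$. For type lin the weight space lies in $\mathcal S$. On inputs $\mathbf Q$ the mixer outputs $\operatorname{mix}(\mathbf w,\mathbf Q)$. Once $x_t$ is known, it replaces $\mathbf w$ by the Euclidean projection of
$$\mathbf w-\alpha\nabla_{\mathbf w}\ell(x_t,\operatorname{mix}(\mathbf w,\mathbf Q))$$
onto its weight space. The mixer is *static* if $\alpha=0$ and *adaptive* otherwise.

A *network* is an acyclic arrangement of mixers, each fed by models or by other mixers, with one designated output. In a network *with resets*, a mixer may return to its initial weights with a fixed period.

A mixer is thus Algorithm 1 of [12]. A reset amounts to selecting a fresh weight vector by the position in the input. For a competing mixture with compact weight space $\mathcal W$ we set
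$$\ell^*(i,j,\operatorname{mix}):=\min_{\mathbf w\in\mathcal W}\sum_{t=i}^j\ell(x_t,\operatorname{mix}(\mathbf w,\mathbf P_t)).$$

The following elementary facts are proved in the appendix.

**Lemma 2.3.** *Let $p,q\in\mathcal P_+$.*

*(a) $h(p,q)^2\le D(p\,\|\,q)\le\sum_x(p(x)-q(x))^2/q(x)$.*

*(b) $|E_pu-E_qu|\le\|u\|\,h(p,q)$, also for vector valued $u$. If $0\le u\le b$, then $E_pu\le2E_qu+2b\,h(p,q)^2$.*

*(c) $|\ell(x,p\oplus u)-\ell(x,p)|\le\|u\|$.*

*(d) If $q=p\oplus u$ and $\|u\|\le1$, then $D(p\,\|\,q)\le\|u\|^2$ and $q=p\,(1+u-E_pu+\delta)$, where*
$$E_p\delta=0,\qquad |\delta|\le\|u\|^2,\qquad E_p\delta^2\le4\|u\|^2h(p,q)^2 .$$

## 3 Cascades, Reachable Mixtures and Code Length Bounds

**A Single Layer.** A *layer* with step size $\alpha$ consists of $M$ geometric mixers that all read the same list $\mathbf Q=(q_1,\dots,q_M)$. Their weight space is $\mathcal H:=\{\mathbf w:\mathbf 1^{\mathsf T}\mathbf w=1\}$, and the $i$-th mixer starts at $\mathbf e_i$. Let $\mathbf Q^+=(q_1^+,\dots,q_M^+)$ be their outputs, and let $\mathbf V=(\mathbf v_1\cdots\mathbf v_M)$ hold their weight vectors.

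Put $\boldsymbol\Pi:=\mathbf I-\mathbf 1\mathbf 1^{\mathsf T}/M$. The *disagreement* of $\mathbf Q$ is the function $\mathbf z(x):=\boldsymbol\Pi\,(\ln q_i(x))_{1\le i\le M}$. The projected gradient step then reads
$$\mathbf v_i\leftarrow\mathbf v_i+\alpha\big(\mathbf z(x_t)-E_{q_i^+}\mathbf z\big).\tag{1}$$

We first compare a mixture of the outputs with a mixture of the inputs.

**Proposition 3.1.** *Let $\mathbf c,\mathbf c'\in\mathcal H$ and put*
$$g^+:=\operatorname{geo}(\mathbf c,\mathbf Q^+),\qquad a:=\operatorname{lin}(\mathbf c,\mathbf Q^+),\qquad g:=\operatorname{geo}(\mathbf c',\mathbf Q).$$
*If $a$ is positive in every step, then*
$$\ell(g^+)\le\ell(g)+\frac{|\mathbf c-\mathbf c'|^2}{2\alpha}+\sum_t\Big[D(a\,\|\,g^+)-D(a\,\|\,g)+\frac\alpha2\,|\mathbf z(x_t)-E_a\mathbf z|^2\Big].$$

*Proof.* Let $\mathbf v:=\mathbf V\mathbf c$. This vector starts at $\mathbf c$, and $g^+=\operatorname{geo}(\mathbf v,\mathbf Q)$. By (1) it moves by $\alpha\boldsymbol\xi$, where $\boldsymbol\xi:=\mathbf z(x_t)-E_a\mathbf z$. Since $\mathbf v-\mathbf c'$ is orthogonal to $\mathbf 1$, the functions $(\mathbf v-\mathbf c')^{\mathsf T}\mathbf z$ and $\ln(g^+/g)$ differ by a constant. Hence
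$$(\mathbf v-\mathbf c')^{\mathsf T}\boldsymbol\xi=\ell(x_t,g)-\ell(x_t,g^+)+D(a\,\|\,g^+)-D(a\,\|\,g).$$
In each step the nonnegative quantity $|\mathbf v-\mathbf c'|^2/(2\alpha)$ changes by this amount plus $\alpha|\boldsymbol\xi|^2/2$. Summing over $t$ gives the claim. ∎

For $\mathbf c=\mathbf c'$ the term with $1/\alpha$ disappears. So a layer passes on every mixture of its inputs, at two costs. One is the squared gradient. The other is the divergence between the linear and the geometric mixture of the outputs.

**The Cascade.** The mixers of a layer learn from the same symbols, so their outputs disagree less than their inputs. The next layer can therefore afford a larger step size. Algorithm 1 repeats this logarithmically often. Its parameters are
$$M:=k+1,\quad L:=\lceil\log_2n\rceil+1,\quad\theta:=\frac1{12L},\quad\sigma:=\frac1{12nML},\quad\eta:=\frac{\sigma}{2\sqrt k},\quad\alpha_l:=2^{l-L}\frac{\theta^2}{\sigma^2}.$$
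We will often use that $\sum_{l=1}^L\alpha_l\sigma^2\le2\theta^2$.

> **Algorithm 1: CASCADE**
>
> **Input** (in each step): distributions $f$ and $f\oplus\phi_1,\dots,f\oplus\phi_k$, where $\|\phi_i\|\le1$.
>
> 1. Let $\mathbf Q_0:=(f,\ f\oplus\eta\phi_1,\dots,f\oplus\eta\phi_k)$.
> 2. For $l=1,\dots,L$, let $\mathbf Q_l$ be the output of a layer with step size $\alpha_l$ and input $\mathbf Q_{l-1}$.
> 3. Let $f_l$ denote the first member of $\mathbf Q_l$. **Output**
> $$f'\ \propto\ f_L\prod_{l=1}^L\left(\frac{\operatorname{lin}(\mathbf 1/M,\mathbf Q_{l-1})}{\operatorname{geo}(\mathbf 1/M,\mathbf Q_{l-1})}\right)^{2M\alpha_l}.$$

Lines 1 and 3 consist of static mixers, so the cascade is a network. In what follows it runs for at most $n$ steps.

**Theorem 3.2.** *For every input and every $\mathbf b\in\mathbb R^k$ with $|\mathbf b|_1\le1/(36L\sqrt k)$, Algorithm 1 satisfies*
$$\ell(f')\le\tfrac12\,\ell(f)+\tfrac12\,\ell(f\oplus\mathbf b^{\mathsf T}\boldsymbol\phi)+9ML .$$

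The proof needs two lemmas, which rest on the same expansion. Suppose a list $\mathbf Q$ has disagreement $\|\mathbf z\|\le\sigma$. Then $q_i=q_1\oplus u_i$ with $u_i:=(\mathbf e_i-\mathbf e_1)^{\mathsf T}\mathbf z$ and $\|u_i\|\le\sqrt2\sigma$. Lemma 2.3(d) gives
$$q_i=q_1\,(1+u_i-E_{q_1}u_i+\delta_i),\qquad E_{q_1}\delta_i=0,\quad|\delta_i|\le2\sigma^2,\quad\delta_1=0.\tag{2}$$

**Lemma 3.3.** *Let $\mathbf z_l$ be the disagreement of $\mathbf Q_l$. Then $\|\mathbf z_l\|\le\sigma$ in every step for $0\le l\le L$, and*
$$\alpha_l\sum_t\operatorname{Var}_{f_{l-1}}\mathbf z_{l-1}\le2M\qquad\text{for }1\le l\le L.$$

*Proof.* We show by induction on $l$ that $\|\mathbf z_l\|\le(1+\frac1{2L})^l\sigma/2$, which is at most $\sigma$. For $l=0$ this follows from the choice of $\eta$.

Consider layer $l$ and put $\mathbf U:=\mathbf V\boldsymbol\Pi$. Initially $\mathbf U=\boldsymbol\Pi$. Since $\mathbf 1^{\mathsf T}\mathbf U=0$, we have $\mathbf z_l=\mathbf U^{\mathsf T}\mathbf z_{l-1}$ up to a constant vector. Let $\mathbf C$ be the covariance matrix of $\mathbf z_{l-1}$ under $f_l$. The induction hypothesis gives $0\preceq\alpha_l\mathbf C\preceq\mathbf I$.

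Suppose that $|\mathbf U|_{\rm op}\le1+\frac1{2L}$ in the current step. Then $\mathbf z_l$ obeys the claimed bound in this step, and (2) applies to $\mathbf Q_l$. Its $i$-th member $q_i^+$ therefore satisfies
$$E_{q_i^+}\mathbf z_{l-1}=E_{f_l}\mathbf z_{l-1}+\mathbf C\mathbf U(\mathbf e_i-\mathbf e_1)+E_{f_l}\big[\delta_i\,(\mathbf z_{l-1}-E_{f_l}\mathbf z_{l-1})\big].$$
The last vector has norm at most $2\sigma^3$. We insert this in (1) and multiply by $\boldsymbol\Pi$ from the right, which removes all terms independent of $i$. The result is
$$\mathbf U\leftarrow(\mathbf I-\alpha_l\mathbf C)\,\mathbf U+\mathbf F,\qquad|\mathbf F|_F\le2\sqrt M\alpha_l\sigma^3\le2\sqrt M\sigma.\tag{3}$$
So $|\mathbf U|_{\rm op}$ grows by at most $2\sqrt M\sigma\le1/(2nL)$ per step. The supposition thus holds in all steps, which completes the induction.

Next we use $(\mathbf I-\alpha_l\mathbf C)^2\preceq\mathbf I-\alpha_l\mathbf C$, the identity $\operatorname{tr}(\mathbf U^{\mathsf T}\mathbf C\mathbf U)=\operatorname{Var}_{f_l}\mathbf z_l$ and the bound $|\mathbf U|_F\le2\sqrt M$. By (3), one step increases $|\mathbf U|_F^2$ by at most $12M\sigma-\alpha_l\operatorname{Var}_{f_l}\mathbf z_l$. The initial value is $M-1$, so
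$$\alpha_l\sum_t\operatorname{Var}_{f_l}\mathbf z_l\le M-1+12nM\sigma\le M .$$
Since $\alpha_{l+1}=2\alpha_l$, this proves the second claim for all layers but the first. For the first layer it follows from $\alpha_1n\sigma^2\le1$. ∎

**Lemma 3.4.** *Let $\mathbf Q$ be a list of $M$ distributions with $\|\mathbf z\|\le\sigma$.*

1. *If $\mathbf c\in\mathcal H$ and $|\mathbf c-\mathbf e_1|\le\theta/\sigma$, then $a:=\operatorname{lin}(\mathbf c,\mathbf Q)$ is positive, and $g:=\operatorname{geo}(\mathbf c,\mathbf Q)$ satisfies*
$$D(a\,\|\,g)\le12\theta^2h(q_1,g)^2+\frac1{nL}.$$
2. *The difference of $2M\ln\dfrac{\operatorname{lin}(\mathbf 1/M,\mathbf Q)}{\operatorname{geo}(\mathbf 1/M,\mathbf Q)}$ and $|\mathbf z-E_{q_1}\mathbf z|^2$ has oscillation at most $28\sqrt M\sigma^3$.*

*Proof.* For Item 1 let $u:=(\mathbf c-\mathbf e_1)^{\mathsf T}\mathbf z$. Then $\|u\|\le\theta$ and $g=q_1\oplus u$. By Lemma 2.3(d) and by (2), respectively,
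$$g=q_1(1+u-E_{q_1}u+\delta),\qquad a=q_1(1+u-E_{q_1}u+\delta').$$
Here $E_{q_1}\delta^2\le4\theta^2h(q_1,g)^2$, and $\delta'=\sum_{i>1}c_i\delta_i$ satisfies $|\delta'|\le2\sqrt M\theta\sigma$. In particular $a$ is positive. Since $q_1/g\le e^\theta\le3/2$, Lemma 2.3(a) gives
$$D(a\,\|\,g)\le\tfrac32E_{q_1}(\delta-\delta')^2\le12\theta^2h(q_1,g)^2+12M\theta^2\sigma^2 .$$
The last term is at most $1/(nL)$.

For Item 2, note that $E_{q_1}\mathbf z=-\boldsymbol\Pi\,(D(q_1\|q_i))_i$. By Lemma 2.3(d) this vector has norm at most $2\sqrt M\sigma^2\le\sigma$. Hence $|\mathbf z|\le2\sigma$ everywhere, and $|\mathbf z|^2$ is within $6\sqrt M\sigma^3$ of $|\mathbf z-E_{q_1}\mathbf z|^2$.

Up to a constant factor, the ratio of the two mixtures equals $\frac1M\sum_ie^{z_i}=:1+y$, where $z_1,\dots,z_M$ are the components of $\mathbf z$. These components sum to zero, so Taylor's formula gives
$$0\le y\le|\mathbf z|^2/M,\qquad \big|2My-|\mathbf z|^2\big|\le|\mathbf z|^3/2.$$
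With $|\ln(1+y)-y|\le y^2/2$, it follows that $2M\ln(1+y)$ is within $|\mathbf z|^3\le8\sigma^3$ of $|\mathbf z|^2$. The total error is at most $14\sqrt M\sigma^3$ in absolute value, and its oscillation is at most twice that. ∎

*Proof of Theorem 3.2.* Let $\mathbf c:=\mathbf e_1+\eta^{-1}(-\mathbf 1^{\mathsf T}\mathbf b,\ \mathbf b)\in\mathcal H$. Then $|\mathbf c-\mathbf e_1|\le\sqrt2\,|\mathbf b|_1/\eta\le\theta/\sigma$. For $l<L$ put
$$g_l:=\operatorname{geo}(\mathbf c,\mathbf Q_l),\qquad a_l:=\operatorname{lin}(\mathbf c,\mathbf Q_l),$$
and let $a_L:=f_L$. By Lemmas 3.3 and 3.4 these are positive distributions. Moreover $f_0=f$ and $g_0=f\oplus\mathbf b^{\mathsf T}\boldsymbol\phi$.

We apply Proposition 3.1 twice to every layer. The first time we use the pair $(\mathbf e_1,\mathbf e_1)$. The second time we use $(\mathbf c,\mathbf c)$ if $l<L$ and $(\mathbf e_1,\mathbf c)$ if $l=L$. Both families of inequalities telescope, and $|\mathbf c-\mathbf e_1|^2/(2\alpha_L)\le\frac12$. Their sum is
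$$2\ell(f_L)\le\ell(f_0)+\ell(g_0)+\tfrac12+\sum_t\big(D_t^+-D_t^-+G_t\big),\tag{4}$$
where
$$D_t^+:=\sum_{l=1}^{L-1}D(a_l\|g_l),\qquad D_t^-:=\sum_{l=1}^L\big[D(f_l\|f_{l-1})+D(a_l\|g_{l-1})\big],$$
$$G_t:=\sum_{l=1}^L\frac{\alpha_l}2\Big[|\mathbf z_{l-1}(x_t)-E_{f_l}\mathbf z_{l-1}|^2+|\mathbf z_{l-1}(x_t)-E_{a_l}\mathbf z_{l-1}|^2\Big].$$

*The divergences.* The terms of $D_t^+$ and $D_t^-$ correspond exactly to the $3L-1$ edges of the path
$$f_0,\ f_1,\ \dots,\ f_L=a_L,\ g_{L-1},\ a_{L-1},\ \dots,\ g_1,\ a_1,\ g_0 .$$
Let $\Delta_t$ be the Hellinger diameter of this path in step $t$. The triangle inequality, Cauchy–Schwarz and Lemma 2.3(a) give $\Delta_t^2\le3L(D_t^++D_t^-)$. Lemma 3.4 gives $D_t^+\le12L\theta^2\Delta_t^2+1/n$. Therefore
$$D_t^+-D_t^-=2D_t^+-(D_t^++D_t^-)\le\Big(24L\theta^2-\frac1{3L}\Big)\Delta_t^2+\frac2n.\tag{5}$$

*The gradients.* Define
$$\chi(x):=\sum_{l=1}^L\alpha_l\,|\mathbf z_{l-1}(x)-E_{f_{l-1}}\mathbf z_{l-1}|^2 .$$
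The $l$-th term lies in $[0,\alpha_l\sigma^2]$, so $0\le\chi\le1$. By Lemma 2.3(b), the means of $\mathbf z_{l-1}$ under $f_l$ and under $a_l$ are within $\sigma\Delta_t$ of its mean under $f_{l-1}$. Hence
$$G_t\le2\chi(x_t)+4\theta^2\Delta_t^2.\tag{6}$$

*The output.* By Item 2 of Lemma 3.4, $f'=f_L\oplus\chi'$ for a function with $\|\chi'-\chi\|\le56\theta^2\sqrt M\sigma\le1/(2n)$. Lemma 2.3(c) and $e^\chi\le1+2\chi$ now give
$$\ell(x_t,f')\le\ell(x_t,f_L)-\chi(x_t)+2E_{f_L}\chi+\frac1{2n}.$$
Applying Lemma 2.3(b) to each term of $\chi$ shows that
$$E_{f_L}\chi\le2\sum_l\alpha_l\operatorname{Var}_{f_{l-1}}\mathbf z_{l-1}+4\theta^2\Delta_t^2.$$
We sum over $t$ and use Lemma 3.3:
$$\ell(f')\le\ell(f_L)-\sum_t\chi(x_t)+8ML+8\theta^2\sum_t\Delta_t^2+\tfrac12.\tag{7}$$

Finally we double (7) and insert (4), (5) and (6). The terms $\chi(x_t)$ cancel, leaving
$$2\ell(f')\le\ell(f_0)+\ell(g_0)+16ML+\tfrac72+\Big((24L+20)\theta^2-\frac1{3L}\Big)\sum_t\Delta_t^2 .$$
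The last bracket is negative for $\theta=1/(12L)$, and $\frac72\le2ML$. ∎

**Remark 3.5.** Lemma 3.3 controls the disagreement on average under the network's own predictions. The gradients depend on the disagreement at the symbol that actually occurs, which may have been assigned a tiny probability. The linear mixers in Line 3 close this gap by moving probability to the symbols on which a layer disagrees.

**Reachable Mixtures.** One cascade competes only with small modifications of $f$. We now describe the mixtures that can be approached by a series of such modifications.

Let $\bar p:=\operatorname{lin}(\mathbf 1/m,\mathbf P)$, and call a distribution $f$ *admissible* if $f\ge\bar p/n$. A function $\phi$ on $\mathcal X$, depending on $f$ and $\mathbf P$, is *static* if a fixed network of static mixers with inputs $f,p_1,\dots,p_m$ outputs $f\oplus\phi$. A fixed linear combination of static functions is static, at the cost of one geometric mixer.

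**Definition 3.6.** Let $A\ge1$. A mixture with weight space $\mathcal W$ is *$(k,A)$-reachable* over $\mathcal P\subseteq\mathcal P_+$ if there are static functions $\phi_1,\dots,\phi_k$ with the following properties.

1. $\|\phi_i\|\le1$ for all $\mathbf P$ over $\mathcal P$ and all admissible $f$.
2. For every $\mathbf w\in\mathcal W$ and $0<\gamma\le1/A$ there is a vector $\mathbf b$ with $|\mathbf b|_1\le A\gamma$ such that, for all these $\mathbf P$ and $f$ and all $x$,
$$\ell(x,f\oplus\mathbf b^{\mathsf T}\boldsymbol\phi)\le(1-\gamma)\,\ell(x,f)+\gamma\,\ell(x,\operatorname{mix}(\mathbf w,\mathbf P))+\frac1n .$$

**Theorem 3.7.** *Let* mix *be $(k,A)$-reachable over $\mathcal P$. The following bounds hold, with absolute constants, for all sequences of $n$ symbols and all model distributions from $\mathcal P$.*

1. *There is a network with $O(Ak^{3/2}L^3)$ adaptive mixers whose code length is at most*
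$$\ell^*(1,n,\operatorname{mix})+O(Ak^{3/2}L^2).$$
2. *There is a network with resets and $O(Ak^{3/2}L^4)$ adaptive mixers whose code length, simultaneously for all $s$ and all $1=t_1<\dots<t_{s+1}=n+1$, is at most*
$$\sum_{i=1}^s\ell^*(t_i,t_{i+1}-1,\operatorname{mix})+O(sAk^{3/2}L^4).$$

*Proof.* A *stage* takes an admissible $f$, computes $f\oplus\phi_1,\dots,f\oplus\phi_k$ and runs Algorithm 1. It then outputs
$$f'':=(1-1/n)f'+\bar p/n.$$
This output is admissible, and $\ell(f'')\le\ell(f')+2$.

Consider an interval of at most $n$ steps that begins with all mixers at their initial weights. Let $\ell^*$ be the code length of the best competing weight vector on it. Put $\gamma:=1/(36AL\sqrt k)$ and $\rho:=10ML$. We apply Theorem 3.2 once with $\mathbf b=0$ and once with the vector from Property 2:
$$\ell(f'')\le\ell(f)+\rho,\qquad \ell(f'')-\ell^*\le(1-\gamma/2)\,(\ell(f)-\ell^*)+\rho .$$
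Furthermore, Property 2 with $1/A$ in place of $\gamma$, together with Lemma 2.3(c), shows that $\ell(f)-\ell^*\le2An$ for every admissible $f$.

A *chain* consists of $J:=\lceil2\gamma^{-1}\ln n\rceil$ stages in series. On an admissible input $f$, its output $F$ satisfies
$$\ell(F)\le\ell^*+2A+2\rho/\gamma\qquad\text{and}\qquad\ell(F)\le\ell(f)+J\rho.\tag{8}$$
A chain has $JLM$ adaptive mixers. Feeding it $\bar p$ proves Item 1.

For Item 2 we connect chains $0,\dots,L-1$ in series. Let $F_j$ be the output of chain $j$, and let $F_{-1}:=\bar p$ be the input of chain 0. Chain $j$ is reset every $2^j$ steps. Call its runs between resets *intervals of level $j$*. By (8), on each such interval
$$\ell(F_j)\le\min\{\ell^*,\ \ell(F_{j-1})\}+\Gamma,\qquad\Gamma=O(Ak^{3/2}L^3).$$

Fix a segmentation and start from the whole sequence, which is the only interval of level $L-1$. If the current interval lies within one segment, we use the first term of the minimum. Otherwise we use the second term and recurse into the at most two subintervals of the next lower level. Intervals of level 0 always lie within one segment.

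On each level at most $s-1$ intervals are split. So at most $2sL$ intervals are visited, each at cost $\Gamma$. The terminal intervals refine the segmentation. Their optimal code lengths therefore sum to at most $\sum_i\ell^*(t_i,t_{i+1}-1,\operatorname{mix})$. ∎

## 4 Bounds for Geometric and Linear Mixtures

**Geometric and Linear Mixtures are Reachable.** It remains to supply the static functions of Definition 3.6. For geometric mixtures we allow weights of either sign and of arbitrary sum, as in PAQ7.

**Lemma 4.1.** *The geometric mixture with $\mathcal W=\{\mathbf w:|\mathbf w|_1\le r\}$ is $(m+1,\ (r+1)B+\ln n)$-reachable over $\mathcal P_B$.*

**Lemma 4.2.** *Let $K:=\lceil\log_2(mn)\rceil+2$. The linear mixture with $\mathcal W=\mathcal S$ is $(k,\ 32mK^2)$-reachable over $\mathcal P_+$, where $k=O(m^2K^2)$. The static functions require $O(k)$ mixers in total.*

*Proof of Lemma 4.1.* Take $\phi_i:=B^{-1}\ln p_i$ for $i\le m$ and $\phi_{m+1}:=-(B+\ln n)^{-1}\ln f$. Each of them needs one static geometric mixer. Property 1 holds because $p_i\ge2^{-B}$ and $f\ge2^{-B}/n$.

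For $\mathbf b:=\gamma\,(B\mathbf w,\ B+\ln n)$, the distribution $f\oplus\mathbf b^{\mathsf T}\boldsymbol\phi$ is proportional to $f^{1-\gamma}\operatorname{geo}(\mathbf w,\mathbf P)^\gamma$. By Hölder's inequality this function has total mass at most 1. Property 2 follows. ∎

For linear mixtures the natural functions are the ratios $p_i/f$, but these can be as large as $mn$. We truncate them smoothly, once for each possible order of magnitude of $w_i$.

*Proof of Lemma 4.2.* For $1\le i\le m$ and $0\le j\le K$ define
$$v_{ij}:=\frac{2^{-j}p_i}{8Kf},\qquad\omega_{ij}:=\frac{v_{ij}}{1+v_{ij}},\qquad\psi_{ij}:=\frac1K\sum_{\nu=1}^K\omega_{ij}^\nu=\frac{v_{ij}(1-\omega_{ij}^K)}K\in[0,1].$$
Write $\tilde u:=u-E_fu$. Our *ideal* functions are all $\psi_{ij}/2$ and all products $\tilde\psi_{ij}\tilde\psi_{i'j'}/4$. Each has oscillation at most $1/2$. We first verify Property 2 for them, with $1/(2n)$ in place of $1/n$. Afterwards we approximate them by static functions.

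*Property 2.* Put $Y:=8mK^2$ and $A:=4Y$. Fix $\mathbf w\in\mathcal S$ and $0<\gamma\le1/A$, and let $q:=\operatorname{lin}(\mathbf w,\mathbf P)$. Let $j(i)$ be the largest $j\le K$ with $2^{-j}\ge w_i$, and let $c_i:=2^{j(i)}w_i\le1$. If $j(i)<K$, then $c_i>1/2$. Define
$$d:=8K^2\sum_ic_i\psi_{i,j(i)}=\sum_iw_i\,\frac{p_i}f\,\big(1-\omega_{i,j(i)}^K\big),\qquad y:=d-E_fd,\qquad u:=\gamma y-\gamma^2y^2 .$$
Up to an additive constant, $u$ is a linear combination of ideal functions. The coefficients depend only on $\mathbf w$ and $\gamma$, and their 1-norm is at most $2\gamma Y+4\gamma^2Y^2\le A\gamma$.

Since $0<d\le q/f$, we have $E_fd\le1$. Hence $-1<d-1\le y\le Y$. The inequality $e^{a-a^2}\le1+a$ for $a\ge-1/2$ gives $E_fe^u\le1$, and so
$$\ell(x,f\oplus u)\le\ell(x,f)-\gamma\big(y(x)-\gamma y(x)^2\big).$$
It therefore suffices to show, at every $x$, that
$$y-\gamma y^2\ge\ln(q/f)-\frac1{2n}.\tag{9}$$

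Suppose first that $v_{i,j(i)}(x)\le1$ for all $i$. Then $1+y\ge d\ge(1-2^{-K})\,q/f$. Also
$$y-\ln(1+y)=\int_0^y\frac{a\,da}{1+a}\ge\frac{y^2}{2(1+Y)}\ge\gamma y^2 .$$
Since $-\ln(1-2^{-K})\le2^{1-K}\le1/(2n)$, this gives (9).

Otherwise $v_{i,j(i)}(x)>1$ for some $i$. As $p_i/f\le mn$, this forces $j(i)<K$. Thus $c_i>1/2$ and $\psi_{i,j(i)}(x)\ge1/(2K)$, so $d\ge2K$. Now
$$y-\gamma y^2\ge y/2\ge K-\tfrac12\ge\ln(mn)\ge\ln(q/f),$$
and (9) holds again.

*Approximation.* For fixed $\beta\ge1$ the function $\Lambda(\beta):=\ln(1+\beta v_{ij})$ is static, because $f\oplus\Lambda(\beta)$ is a linear mixture of $f$ and $p_i$ with fixed weights. Its derivatives in $\beta$ satisfy
$$\Lambda^{(\nu)}(1)=(-1)^{\nu-1}(\nu-1)!\,\omega_{ij}^\nu,\qquad|\Lambda^{(\nu+1)}(\beta)|\le\nu!\,.$$
Taking difference quotients, we see that $\psi_{ij}$ is a limit, as $\tau\downarrow0$, of linear combinations of $\Lambda(1),\Lambda(1+\tau),\dots,\Lambda(1+K\tau)$. The coefficients depend only on $K$ and $\tau$.

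Next let $u$ be any static function of bounded oscillation. Taylor's formula gives
$$\tfrac12(f\oplus\tau u)+\tfrac12\big(f\oplus(-\tau u)\big)=f\cdot\exp\!\Big(\tfrac{\tau^2}2(\tilde u^2-\operatorname{Var}_fu)+O(\tau^3\|u\|^3)\Big).$$
The exponent is static. Multiplying it by $2/\tau^2$ shows that $\tilde u^2$ is, up to a constant, a limit of static functions that use $O(1)$ additional mixers. Products follow by polarization.

All these limits are uniform in $f$, $\mathbf P$ and the alphabet. We can therefore replace each ideal function by a static one such that the difference has oscillation at most $1/(2n)$. Property 1 then holds. Since $|\mathbf b|_1\le1$, Lemma 2.3(c) shows that the code length of a symbol changes by at most $1/(2n)$. This gives Property 2. ∎

**Upper Bounds on the Code Length.** We can now state the main result.

**Theorem 4.3.** *Let $r,B\ge1$. For each row of Table 1 there is a network whose redundancy with respect to the given competitor obeys the given bound on every input of length $n$. The networks for $s$ segments use resets and work for all $s$ and all segmentations at once. No network depends on the alphabet. The number of mixers is polynomial in $m$ and $\log n$ and, in rows 1 and 2, in $rB$.*

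**Table 1.** Redundancy bounds. The last column shows the penalty terms of [12], where $\mathcal W=\mathcal S$ and all models lie in $\mathcal P_B$.

| | Competitor | Models | Network | Single mixer [12] |
|---|---|---|---|---|
| 1 | geo, $\lvert\mathbf w\rvert_1\le r$ | $\mathcal P_B$ | $O(m^{3/2}(rB+\log n)\log^2n)$ | $O(mB^2\sqrt n)$ |
| 2 | same, $s$ segments | $\mathcal P_B$ | $O(s\,m^{3/2}(rB+\log n)\log^4n)$ | $O(smB^2\sqrt n)$ |
| 3 | lin, $\mathbf w\in\mathcal S$ | $\mathcal P_+$ | $O(m^4\log^7(mn))$ | $O(m4^BB^{-1}\sqrt n)$ |
| 4 | same, $s$ segments | $\mathcal P_+$ | $O(s\,m^4\log^9(mn))$ | $O(sm4^BB^{-1}\sqrt n)$ |

*Proof.* We insert Lemmas 4.1 and 4.2 into Theorem 3.7. The factor $Ak^{3/2}$ is $O(m^{3/2}(rB+\log n))$ in the first case and $O(m^4K^5)$ in the second. Besides its adaptive mixers, each stage contains $O(k+L)$ static ones. ∎

**Remark 4.4.** If the static functions of both lemmas are used together, one network competes over $\mathcal P_B$ with schemes that also choose the type of mixture anew in each segment. The compact weight spaces required in [12] are no obstacle. By (1) and Lemma 3.3, no weight vector moves farther than $n/\sigma$. So $\mathcal H$ may be intersected with a large ball without changing any output.

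**Lower Bounds on the Code Length.** All adaptive mixers in our networks are geometric, and the linear mixers only form fixed averages. Nevertheless, neither type can be left out.

**Theorem 4.5.** *Let $N=m=2$ and $6\ln n\le B\le2n/3$. The following holds for networks of any size, with or without resets.*

1. *For every network of geometric mixers there is an input over $\mathcal P_B$ on which its code length exceeds that of the better model by at least $\sqrt{Bn}/15-1$.*
2. *For every network of linear mixers there is an input over $\mathcal P_B$ on which its code length exceeds that of a geometric mixture with $|\mathbf w|_1=2$ by $n\ln(6/5)$.*

*Proof.* A geometric mixture of geometric mixtures is again one. So a network as in Item 1 outputs $\operatorname{geo}(\mathbf w_t,\mathbf P_t)$, where $\mathbf w_t\in\mathbb R^2$ is determined by the steps before $t$. We use nothing else about the network.

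Describe a distribution by its logit $a=\ln(p(1)/p(2))$. A geometric mixture forms the weighted sum of the logits. The symbol 1 costs $\lambda(a):=\ln(1+e^{-a})$, and
$$-a\le\lambda(a)\le-a+e^a.$$
Put $b:=B/6$ and $\pi:=1/(1+2b(1+e))$. The assumptions give $b\ge1$, $\pi\ge1/(9b)$, $\pi n\ge1$ and $ne^{-b}\le1$.

Let all symbols be 1, and draw the pair of model logits independently in each step. It equals $(1,1)$ with probability $1-\pi$. It equals $(-b,-3b)$ or $(-3b,-b)$ with probability $\pi/2$ each. All these distributions lie in $\mathcal P_B$.

Given the past, let $\tau:=\mathbf 1^{\mathsf T}\mathbf w_t$. The expected cost of the network in step $t$ is at least
$$\Phi(\tau):=(1-\pi)\lambda(\tau)+2\pi b\tau .$$
This function is convex, and $\Phi'(1)=0$ by the choice of $\pi$. Hence the expected code length of the network is at least $n\Phi(1)$.

Let $Z$ be the number of steps of the second kind minus the number of steps of the third kind. The better model has expected code length at most $n\Phi(1)-b\,\mathbb E|Z|+ne^{-b}$. We have $\mathbb EZ^2=\pi n$ and $\mathbb EZ^4\le\pi n+3(\pi n)^2\le4(\pi n)^2$. Hölder's inequality gives
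$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{\pi n}/2 .$$
The expected redundancy is thus at least $\sqrt{bn}/6-1\ge\sqrt{Bn}/15-1$. Some input attains at least this value.

For Item 2 let $p_1=p_2=(2/3,1/3)$ and let all symbols be 1. Every linear mixer in the network outputs $(2/3,1/3)$. The geometric mixture with weights $(1,1)$ assigns probability $4/5$ to the symbol 1. ∎

For $N=m=r=2$, $B=6\ln n$ and large $n$, the worst-case redundancy with respect to the best geometric mixture is therefore $\Omega(n)$ with linear mixers only and $\Omega(\sqrt{n\log n})$ with geometric mixers only. With both types it is $O(\log^3n)$.

The proof of Item 1 covers every rule that computes geometric weights from the past, including second-order rules. It does not cover schemes that clip their outputs or select weights by looking at the current model distributions.

## 5 Conclusion

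Mixers that each follow their own gradient with a fixed step size can be wired into a compressor with polylogarithmic redundancy. This holds on every sequence, for every alphabet, and with respect to both linear and geometric mixtures. The two types of mixer do different jobs. Layers of geometric mixers reduce disagreement, which replaces the curvature matrix of Newton-type methods. Linear mixers protect against symbols on which the disagreement is large. Theorem 4.5 shows that both types are necessary to compete with geometric mixtures.

Our networks are much deeper than that of PAQ8, they depend on $n$, and the analysis assumes exact arithmetic. We do not claim that they are practical or that the exponents in Table 1 are optimal. Three questions remain open: whether a network can reach redundancy $O(m\log(Bn))$, whether constant depth suffices for polylogarithmic redundancy at this size, and whether the resets in rows 2 and 4 can be avoided.

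## A Proof of Lemma 2.3

(a) Both bounds follow from $\ln a\le a-1$. For the first, apply it in $D(p\,\|\,q)=-2E_p\ln\sqrt{q/p}$. For the second, apply it in $D(p\,\|\,q)=E_p\ln(p/q)$.

(b) By Cauchy–Schwarz, the total variation distance $\frac12|p-q|_1$ is at most $h(p,q)$. An optimal coupling of $p$ and $q$ gives the first claim. The second follows from the pointwise bound $p\le2q+2(\sqrt p-\sqrt q)^2$.

(c) The difference equals $\ln E_pe^u-u(x)$, and $\ln E_pe^u$ lies between the minimum and the maximum of $u$.

(d) Let $y:=\ln(q/p)$, so that $|y|\le\|u\|\le1$ by (c). Then $\varphi:=e^y-1-y$ satisfies $0\le\varphi\le\frac34y^2$. Since $E_pe^y=1$, we have
$$D(p\,\|\,q)=-E_py=E_p\varphi\le\|u\|^2.$$
From $y-E_py=u-E_pu$ we obtain $\delta=\varphi-E_p\varphi$. Thus $E_p\delta=0$ and $|\delta|\le\|u\|^2$. Finally, $|e^{y/2}-1|\ge\frac38|y|$ on $[-1,1]$, so $\varphi\le2\|u\|\,|e^{y/2}-1|$. Hence $E_p\delta^2\le E_p\varphi^2\le4\|u\|^2h(p,q)^2$. ∎
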